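# MAXIMAL DUAL FEASIBLE FUNCTIONS ARE NO STRONGER THAN CHVÁTAL-GOMORY ROUNDING FAR FROM THE COORDINATE HYPERPLANES

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer programming, Dual feasible functions, Chvátal-Gomory closure, Lower bounds.

**Abstract:** Maximal dual feasible functions (MDFFs) on the real line turn any non-negative combination of the rows of $Ax\le b$, $x\in\mathbb N^n$, into a valid inequality. We prove a limit on the strength of this method that holds for all functions and multipliers at once. Let $A$ be integral, with minors of absolute value at most $\Delta\ge1$. A feasible point of the linear relaxation whose coordinates are all at least $(100n)^{31}\Delta$ satisfies every MDFF inequality if and only if it satisfies every Chvátal-Gomory inequality. The linear dependence on $\Delta$ is optimal. We also give a triangle of Chvátal rank $D$ that needs exactly $\min\{D,t+1\}$ rounds of MDFF inequalities after a translation by $(t,t)$. The results concern the formulation as given, without added slack variables or shifts of the variables.

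## 1 INTRODUCTION

Dual feasible functions were extended to negative arguments in (Rietz et al., 2012), in order to derive cuts for integer programs with coefficients of both signs. Further families are collected in (Alves et al., 2016). In (Köppe and Wang, 2018), the maximal functions were characterized, and the continuous symmetric ones were shown to be limits of extreme ones. The supply of strong functions is therefore very large. Yet the cut that illustrates the method in (Rietz et al., 2012, Example 2) is, as its authors note, a Chvátal-Gomory (CG) cut. We ask where any MDFF can do better than rounding.

Every MDFF cut is valid for the non-negative integer solutions of one aggregated row. The closure under all cuts of this kind was studied for packing and covering problems in (Bodur et al., 2018), where it is approximated within constant factors. It was observed in (Pashkovich et al., 2019) that only CG cuts remain if non-negativity is dropped altogether. CG cuts strengthened by bounds on the variables are studied in (Dash et al., 2020).

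We show that non-negativity loses its effect exactly, and at a finite distance from the coordinate hyperplanes. This distance is at most $(100n)^{31}\Delta$, whatever the right-hand side. We know of no earlier threshold of this kind. The bound resembles the proximity bound $n\Delta$ of (Cook et al., 1986). However, aggregated rows have unbounded coefficients, so the rows cannot be treated one at a time.

**Example 1.** *The system $x_1\le t$, $x_1-x_2\le0$, with an integer $t\ge1$, has $\Delta=1$. One aggregated row is $2tx_1-x_2\le(2t-1)t$. Rounding its right-hand side does nothing, but the function of Burdet and Johnson turns it into $tx_1-x_2\le t(t-1)$. The point $(t-\frac1{2t},t-1)$ satisfies the row and violates this cut, however large $t$ is. To account for such points, other consequences of the system must be used.*

Our proof writes the identity matrix as a sum of integral rank-one matrices with sign conditions. A version with exactly $n$ terms is classical: see (Elliott, 1979) for ordered groups, and (Bruns and Gubeladze, 2002) for quantitative unimodular covers of cones. Allowing more terms lets us keep the vectors polynomially short. It avoids the loss $n^{O(\log n)}$ in the simultaneous reduction of a basis and its dual in (Seysen, 1993). The recursion on Diophantine approximations is in the spirit of (Frank and Tardos, 1987), and our examples adapt the well-known triangle of Chvátal (see Schrijver, 1986, Chapter 23).

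Section 2 defines the closures and reduces the problem to a decomposition of the identity. Section 3 constructs this decomposition and proves the main theorem. Examples showing the sharpness in $\Delta$ follow in Section 4, and Section 5 treats several rounds of cuts.

## 2 DEFINITIONS AND FIRST PROPERTIES

Throughout, $n\ge2$. A function $f:\mathbb R\to\mathbb R$ is *dual feasible* if $\sum x_i\le1$ implies $\sum f(x_i)\le1$ for all finite sums. It is an *MDFF* if no other dual feasible function dominates it. By Theorem 1 of (Rietz et al., 2012), an MDFF is superadditive, non-decreasing and zero at the origin. Hence every $x\in\mathbb N^n$ with $a\cdot x\le\beta$ satisfies

$$\sum_{j=1}^n f(a_j)x_j\le f(\beta).\tag{1}$$

**Definition 1.** *Let $P\subseteq\mathbb R^n_+$ be closed and convex. Its* MDFF closure *$\mathcal M(P)$ consists of the points of $P$ that satisfy (1) for every MDFF $f$ and every inequality $a\cdot x\le\beta$ valid for $P$.*

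For a non-empty polyhedron $\{x\ge0:Ax\le b\}$, Farkas' lemma and the monotonicity of $f$ show that the rows $u^\top Ax\le u^\top b$ with $u\ge0$ suffice. Thus $\mathcal M$ captures the method of (Rietz et al., 2012, Section 5).

**Definition 2.** *The* CG closure *$\mathcal C(P)$ consists of the points of $P$ that satisfy $g\cdot x\le\lfloor\beta\rfloor$ whenever $g\in\mathbb Z^n$ and $g\cdot x\le\beta$ is valid for $P$. The* MDFF rank *and the* Chvátal rank *of $P$ are the numbers of iterations of $\mathcal M$ and of $\mathcal C$ needed to reach $P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$.*

Both operators preserve inclusions, and $\mathcal C$ commutes with integral translations. For $0\le\gamma<1$, put

$$B_\gamma(y):=\lfloor y\rfloor+\max\Big\{0,\frac{\operatorname{frac}(y)-\gamma}{1-\gamma}\Big\}.$$

The function $x\mapsto B_\gamma((1+\gamma)x)$ is the function of Burdet and Johnson with parameter $1+\gamma$, which is an MDFF (Rietz et al., 2012, Proposition 12). Since rows may be scaled, $B_\gamma$ may be used in (1).

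**Proposition 1.** *It holds that $P_I\subseteq\mathcal M(P)\subseteq\mathcal C(P)$.*

*Proof.* The first inclusion is the validity of (1). For the second, apply $B_\gamma$ with $\gamma=\operatorname{frac}(\beta)$ to $g\cdot x\le\beta$. The result is $g\cdot x\le\lfloor\beta\rfloor$. □

The next proposition is our tool for the reverse of the second inclusion.

**Proposition 2.** *Let $a,v\in\mathbb R^n$ with $a\cdot v\le\beta$. Suppose that the identity matrix is a finite sum $\sum_i d_ig_i^\top$, where $d_i,g_i\in\mathbb Z^n$, $a\cdot d_i\le0$, and $g_i\cdot x\ge g_i\cdot v$ is valid for $P$. Then every $z\in\mathcal C(P)$ is a convex combination of points $y\in\mathbb Z^n$ with*

$$a\cdot y\le\beta,\qquad \|y-z\|_\infty\le n\max_i\|d_i\|_\infty .$$

*Proof.* Since $z\in\mathcal C(P)$, we have $\lfloor g_i\cdot z\rfloor\ge g_i\cdot v$. The set of vectors $\theta$ with $0\le\theta_i\le1$ and

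$$z=\sum_i(\lfloor g_i\cdot z\rfloor+\theta_i)d_i$$

is a non-empty polytope. A vertex of it has at most $n$ fractional coordinates. Rounding them in all possible ways expresses $z$ as a convex combination of points $y=\sum k_id_i$ within the stated distance, with integers $k_i\ge g_i\cdot v$. Finally,

$$a\cdot(y-v)=\sum_i(k_i-g_i\cdot v)\,a\cdot d_i\le0 .\qquad\square$$

The number of terms does not enter this bound. Only the lengths of the $d_i$ have to be controlled.

## 3 PROPERTIES OF LATTICES AND THE MAIN THEOREM

Norms without a subscript are Euclidean. For a lattice $\Lambda$, let $\Lambda^*$ be its dual within its span, $\lambda(\Lambda)$ the length of a shortest non-zero vector, and $\mu(\Lambda)$ its covering radius. For the zero lattice, $\lambda=\infty$. We write $I_F$ for the orthogonal projection onto a subspace $F$. Three known facts are used.

- If $1\le\operatorname{rank}\Lambda\le n$, then
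$$1/2\le\mu(\Lambda)\lambda(\Lambda^*)\le n/2.\tag{2}$$
The lower bound is elementary, and the upper bound is due to (Banaszczyk, 1993).
- If $F$ is spanned by vectors of $\Lambda^*$, then $I_F\Lambda$ is dual to $\Lambda^*\cap F$, and $\Lambda\cap F^\perp$ is dual to $I_{F^\perp}\Lambda^*$.
- Every lattice has a Korkine-Zolotarev basis. Its $i$-th Gram-Schmidt vector $c_i$ is a shortest non-zero vector of the lattice projected orthogonally to $c_1,\dots,c_{i-1}$, and $\|c_{i+1}\|\ge\|c_i\|/2$.

We begin with a decomposition that has no sign conditions.

**Proposition 3.** *Let $L$ be a lattice of rank at most $n$ with $\mu(L)\le n$ and $\lambda(L)\ge\delta$, where $0<\delta\le1$. Then the identity on its span equals $\sum_{j=1}^Nu_jh_j^\top$, where $u_j\in L^*$, $h_j\in L$, and*

$$N\le4n^2,\qquad\|h_j\|\le4n,\qquad\sum_j\|u_j\|\le20n^4/\delta .$$

*Proof.* Let $c_1,\dots,c_k$ be the Gram-Schmidt vectors of a Korkine-Zolotarev basis of $L^*$. By (2),

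$$\frac1{n2^n}\le\|c_i\|\le2\mu(L^*)\le\frac n\delta .$$

Let $\pi_i$ be the projection onto the span of $c_i,\dots,c_k$. Starting from $\pi_{k+1}=0$, we construct representations $\pi_i=\sum u_jh_j^\top$ with $u_j\in\pi_iL^*$, $h_j\in L$ and $\|h_j\|\le4n$. Each step will add at most $4n$ terms.

Given the representation of $\pi_{i+1}$, replace each $u_j$ by a vector $u_j+\theta_jc_i\in\pi_iL^*$ with $|\theta_j|\le1/2$. The difference between $\pi_i$ and the new sum is $c_iG^\top$, where

$$G:=\frac{c_i}{\|c_i\|^2}-\sum_j\theta_jh_j,\qquad\|G\|\le\frac1{\|c_i\|}+8n^3 .$$

This difference maps $L^*$ into $\pi_iL^*\cap\mathbb Rc_i=\mathbb Zc_i$, and hence $G\in L$.

We expand $G$ in base two. Put $G_0:=G$. While $\|G_s\|>4n$, choose $G_{s+1}\in L$ with $\|G_s-2G_{s+1}\|\le2n$. Then $\|G_{s+1}\|-2n\le(\|G_s\|-2n)/2$. The process therefore stops at an index $t$ with

$$2^t\le\max\{1,\|G\|/n\}\le\frac1{n\|c_i\|}+8n^2\le2^{n+4}.$$

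Now append the terms of

$$c_iG^\top=\sum_{s<t}(2^sc_i)(G_s-2G_{s+1})^\top+(2^tc_i)G_t^\top .$$

Their number is $t+1\le n+5\le4n$, and their left factors have total length at most $2^{t+1}\|c_i\|\le17n^3/\delta$. The corrections $\theta_jc_i$ add at most $2n^3/\delta$ to the total length. Summing over at most $n$ steps gives the last bound. □

The sign conditions require the following notion.

**Definition 3.** *Let $a$ lie in the span of $\Lambda$. A vector $g\in\Lambda^*$ is* admissible *for $(\Lambda,a)$ if*

1. *$g\cdot w\ge0$ for all $w\in\Lambda$ with $\|w\|\le1$ and $a\cdot w\ge0$;*
2. *$g\cdot a\ge\|g\|\|a\|/2$.*

Only the first condition is needed in the application. The second one keeps the lengths from growing during the induction. From now on, $\nu:=100n$.

**Proposition 4.** *Let $\Lambda$ have rank at most $n$ and $\lambda(\Lambda^*)\ge1$. Let $a$ lie in its span, with $a\cdot x\ne0$ for all $x\in\Lambda\setminus\{0\}$. Then the identity on this span is a finite sum $\sum d_ig_i^\top$, where $d_i\in\Lambda$, $a\cdot d_i\ge0$, $\|d_i\|\le\nu^{29}$, and every $g_i$ is admissible.*

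*Proof.* We work in the span of $\Lambda$ and use induction on the rank, the rank zero being trivial. We first split off a subspace $F$, then decompose $I_F$, and finally treat $F^\perp$ by induction.

*Step 1: the subspace $F$.* Put $\varepsilon:=\nu^{-9}$. By Minkowski's theorem, some non-negative multiple of $a$ is within $\varepsilon$ of a non-zero vector $p\in\Lambda^*$. The least such multiple exists, and it is non-zero because $\|p\|\ge1$. Scale $a$ so that this multiple is $a$ itself. Thus $\|a-p\|\le\varepsilon$.

Start with $F=\mathbb Rp$. As long as $I_{F^\perp}\Lambda^*$ contains a non-zero vector of length less than 1, enlarge $F$ by such a vector. For the final $F$, put

$$\Gamma:=\Lambda^*\cap F,\quad\bar\Lambda:=I_F\Lambda=\Gamma^*,\quad K:=\Lambda\cap F^\perp,\quad\bar a:=I_Fa .$$

Then $K$ has smaller rank than $\Lambda$, and $\lambda(K^*)\ge1$. Both $\|\bar a-p\|$ and $\|a-\bar a\|$ are at most $\varepsilon$. We record three properties.

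(A) *Every point of $F$ is congruent modulo $\Gamma$ to some $\theta p+x$ with $|\theta|\le1/2$ and $\|x\|\le\sqrt n/2$.* To see this, round along the added vectors in reverse order, and finally along $p$.

(B) *If $w\in\Lambda$, $\|w\|\le1$ and $p\cdot w=0$, then $w\in K$.* Indeed, the product of $w$ with each added vector in turn is an integer of absolute value less than 1.

(C) *If $g\in\Gamma\setminus\{0\}$ and $|q|\le1/2$, then $\|g-q\bar a\|>\varepsilon/2$.* Otherwise $\|g-qa\|\le\varepsilon$, contrary to the scaling of $a$. In particular, $p$ is primitive in $\Gamma$.

For any vector $g=\theta p+x$ with $x\perp p$, define

$$\psi(g):=\theta-\|x\|,\qquad|g|_p:=|\theta|+\|x\| .$$

The function $\psi$ is superadditive and positively homogeneous, and $\psi(g)\ge-|g|_p\ge-2\|g\|$. It gives a test for admissibility.

(D) *Let $g\in\Lambda^*$ and $\psi(g)\ge0$. If the first condition of Definition 3 holds for the vectors $w\in K$, then $g$ is admissible.*

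To prove (D), let $w$ be as in Definition 3. The integer $p\cdot w$ is at least $-\varepsilon$, so it is non-negative. If it is zero, (B) applies. Otherwise $g\cdot w\ge\theta-\|x\|\ge0$. For the second condition, a non-zero $g$ makes an angle of at most $45^\circ$ with $p$, and the angle between $p$ and $a$ is at most $\arcsin\varepsilon<15^\circ$.

*Step 2: a first decomposition of $I_F$.* Two cases are distinguished.

- **Case I.** There are $r\in\Gamma\setminus\{0\}$ and $q\in[0,\nu^4]$ with $\|r-q\bar a\|\le\nu^{-19}$. Dividing both by an integer, we may assume that $r$ is primitive. By (C), $q>1/2$.
- **Case II.** There is no such pair. Then put $r:=p$ and $q:=1$.

In both cases, $\|r-q\bar a\|\le\varepsilon$ and $\|r-qp\|\le3q\varepsilon$. Consequently,

$$\psi(r)\ge2q/3,\qquad|r|_p\le4q/3 .\tag{3}$$

Let $L$ be the projection of $\Gamma$ orthogonally to $r$, so that $L^*=\bar\Lambda\cap r^\perp$. The projection of $p$ has length at most $3\varepsilon$, so (A) gives $\mu(L)\le n$.

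We claim that $\lambda(L)\ge\varepsilon/(24q)$. Let $h\in L\setminus\{0\}$, and choose $\theta$ with $h+\theta r\in\Gamma$. Put $Q:=\lceil2q\rceil$, so that $2\le Q\le4q$. By Dirichlet's theorem, $\Gamma$ contains a vector $kh+\theta'r$ with $1\le k\le Q$ and $|\theta'|\le1/(Q+1)$. Since $|\theta'q|\le1/2$, property (C) yields

$$\varepsilon/2<\|kh+\theta'(r-q\bar a)\|\le Q\|h\|+\varepsilon/3,$$

which proves the claim.

Apply Proposition 3 to $L$. Changing the signs of pairs $(u_j,h_j)$, assume that $\bar a\cdot u_j\ge0$ for $1\le j\le N$. Choose $g_j=h_j+\theta_jr\in\Gamma$ with $24n\le\theta_j<24n+1$, and put

$$g_0:=r,\qquad u_0:=\frac r{\|r\|^2}-\sum_{j=1}^N\theta_ju_j .$$

Then $I_F=\sum_{j=0}^Nu_jg_j^\top$. Since $r$ is primitive, some $x\in\bar\Lambda$ has $r\cdot x=1$. Applying the decomposition to this $x$ shows that $u_0\in\bar\Lambda$. Moreover, $r\cdot u_0=1$ and $r\cdot u_j=0$ for $j\ge1$. From (3) and Proposition 3, for $0\le j\le N$,

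$$\psi(g_j)\ge0,\qquad|g_j|_p\le q\nu/2,\qquad\|u_j\|\le1+\frac{12000\,qn^5}{\varepsilon}\le q\nu^{14}.\tag{4}$$

*Step 3: correcting the signs.* We derive a representation

$$I_F=\sum_j\bar d_jg_j^\top+\bar d_*g_*^\top\tag{5}$$

with at most $5n^2$ indices $j$ and with $g_*\in\Gamma$. Its left factors will lie in $\bar\Lambda$ and have length at most $\nu^{29}/2$, and it will satisfy

$$\bar a\cdot\bar d_j\ge0,\qquad\varphi:=\bar a\cdot\bar d_*\ge\frac1{2\nu^4},\qquad\psi(g_*)\ge\frac q2 .\tag{6}$$

In Case I, take $\bar d_j:=u_j$ for $j\ge1$, $\bar d_*:=u_0$ and $g_*:=r$. Then $q\varphi\ge1-\nu^{-19}\|u_0\|\ge1/2$. The other requirements follow from (3), (4) and the choice of signs.

In Case II, equip $F$ with the Euclidean norm $(\nu^{-38}\|x\|^2+\nu^8(\bar a\cdot x)^2)^{1/2}$. The squared dual norm of $g$ is

$$\min_{s\in\mathbb R}\big(\nu^{38}\|g-s\bar a\|^2+\nu^{-8}s^2\big).$$

It exceeds 1 on $\Gamma\setminus\{0\}$, because Case I fails. By (2), the covering radius of $\bar\Lambda$ in the new norm is at most $n/2$. A point $\bar d_*\in\bar\Lambda$ nearest to $n\nu^{-4}\bar a/\|\bar a\|^2$ in this norm therefore satisfies

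$$\frac n{2\nu^4}\le\varphi\le\frac{3n}{2\nu^4},\qquad\|\bar d_*\|\le n\nu^{19}.$$

For $0\le j\le N$, put

$$k_j:=\lfloor\bar a\cdot u_j/\varphi\rfloor,\qquad\bar d_j:=u_j-k_j\bar d_*,$$

and let $g_*:=\sum k_jg_j$. Then (5) holds and $0\le\bar a\cdot\bar d_j<\varphi$. Since $|\bar a\cdot u_j|\le1+\varepsilon\|u_j\|\le1+\nu^5$, we get $|k_j|\le2\nu^9$. Hence $\|\bar d_j\|\le\nu^{14}+2n\nu^{28}\le\nu^{29}/2$.

The transpose of (5), applied to $\bar a$, gives $\varphi g_*=\bar a-\sum(\bar a\cdot\bar d_j)g_j$. It follows that

$$\varphi\,\psi(g_*)\ge1-2\varepsilon-5n^2\varphi\nu/2\ge1/2 .$$

As $\varphi\le1$ and $q=1$, this completes (6).

*Step 4: lifting and induction.* The vectors $g_j$ and $g_*$ are orthogonal to $K$, so they are admissible by (D). If $K=\{0\}$, then (5) proves the proposition.

Otherwise, $a-\bar a\ne0$ by the hypothesis on $a$. Let $e$ be the unit vector in this direction. By (2), $\mu(K)\le n/2$. We can therefore choose vectors $d_j=\bar d_j+d_j'$ and $d_*=\bar d_*+d_*'$ in $\Lambda$, with $d_j',d_*'\in F^\perp$ and

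$$\|d_j'-\tfrac n2e\|\le\tfrac n2,\qquad\|d_*'+\nu^4e\|\le\tfrac n2 .$$

They have length at most $\nu^{29}$. By (6), $a\cdot d_j\ge0$ and $a\cdot d_*\ge\varphi-2\varepsilon\nu^4>0$.

Subtracting $\sum d_jg_j^\top+d_*g_*^\top$ from the identity leaves the map

$$\Pi=I_{F^\perp}-\sum_jd_j'g_j^\top-d_*'g_*^\top ,$$

which sends $\Lambda$ into $K$. The induction hypothesis for $(K,a-\bar a)$ gives $I_{F^\perp}=\sum y_ic_i^\top$. Here $y_i\in K$, $a\cdot y_i\ge0$, $\|y_i\|\le\nu^{29}$, and $c_i$ is admissible for $(K,a-\bar a)$. Thus $\Pi=\sum y_i(\Pi^\top c_i)^\top$ with $\Pi^\top c_i\in\Lambda^*$.

It remains to show that these last vectors are admissible. For $c=c_i$,

$$\Pi^\top c=c-\sum_j(c\cdot d_j')g_j-(c\cdot d_*')g_* .$$

Since $c\cdot e\ge\|c\|/2$, we have $-c\cdot d_*'\ge(\nu^4-n)\|c\|/2$. Also $|c\cdot d_j'|\le n\|c\|$. By (4), (6) and $q>1/2$,

$$\psi(\Pi^\top c)\ge\|c\|\Big(-2-\frac{5n^3q\nu}2+\frac{(\nu^4-n)q}4\Big)\ge0 .$$

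On $K$, the functional $\Pi^\top c$ agrees with $c$. Hence it is admissible by (D). □

**Theorem 1.** *Let $P=\{x\ge0:Ax\le b\}$ with $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb R^m$. Let $\Delta\ge1$ bound the absolute values of the minors of $A$ of order at most $n-1$, and put $T:=(100n)^{31}\Delta$.*

*(a) If $z\in\mathcal C(P)$ and $a\cdot x\le\beta$ is valid for $P$, then $z$ is a convex combination of points $y\in\mathbb Z^n$ with $a\cdot y\le\beta$ and $\|y-z\|_\infty\le T$.*

*(b) It holds that $\mathcal M(P)\cap[T,\infty)^n=\mathcal C(P)\cap[T,\infty)^n$.*

*Proof.* (a) Append the rows $-x\le0$ to the system. This preserves the bound $\Delta$. By linear programming duality, there are a vertex $v$ of $P$ and a non-singular $n\times n$ matrix $A_0$ of rows tight at $v$, such that $a\cdot v\le\beta$ and $a=A_0^\top u$ with $u\ge0$.

The matrix $W:=-|\det A_0|\,A_0^{-1}$ is integral, with entries bounded by $\Delta$. Moreover,

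$$P\subseteq v+W\mathbb R^n_+,\qquad\hat a:=-W^\top a\ge0 .$$

The lattice $\Lambda:=W^{-1}\mathbb Z^n$ contains $\mathbb Z^n$, so $\lambda(\Lambda^*)\ge1$.

Choose a positive vector $a'$ that is orthogonal to no non-zero vector of $\Lambda$. Take it so close to $\hat a$ that $a'\cdot d<0$ for each of the finitely many $d\in\Lambda$ with $\|d\|\le\nu^{29}$ and $\hat a\cdot d<0$. Proposition 4 for $(\Lambda,a')$ gives a decomposition $\sum d_ig_i^\top$ with $\hat a\cdot d_i\ge0$. Admissibility, applied to the unit vectors, gives $g_i\ge0$.

The identity also equals $\sum(Wd_i)(W^{-\top}g_i)^\top$, and all these factors are integral. We have $a\cdot Wd_i\le0$ and $\|Wd_i\|_\infty\le\sqrt n\,\nu^{29}\Delta$. Furthermore, $(W^{-\top}g_i)\cdot(x-v)\ge0$ on $P$. Proposition 2 now applies, with a distance of at most $n^{3/2}\nu^{29}\Delta\le T$.

(b) Let $z\in\mathcal C(P)\cap[T,\infty)^n$. For each valid row, the points $y$ of (a) lie in $\mathbb N^n$. They satisfy (1), and hence so does $z$. The other inclusion is Proposition 1. □

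The proof that $z$ satisfies (1) uses only the validity of that cut for one row. It therefore covers every cut of the aggregation closure of (Bodur et al., 2018). It also covers cuts from one row together with upper bounds on the variables, provided that $z$ is at least $T$ below these bounds.

## 4 EXAMPLES

The following triangles show that the threshold must grow linearly with $\Delta$. For them, the whole transition from one round to the Chvátal rank can be computed.

**Theorem 2.** *For integers $D\ge2$ and $t\ge0$, let*

$$P:=\{x\in\mathbb R^2:\ x_2\ge0,\ \ x_2\le Dx_1,\ \ 2Dx_1-x_2\le D\},\qquad P_t:=P+(t,t).$$

*The Chvátal rank of $P_t$ is $D$, and its MDFF rank is $\min\{D,t+1\}$. If $t\le D-2$, then $\mathcal M(P_t)\ne\mathcal C(P_t)$.*

*Proof.* We describe points by their coordinates $x$ before the translation, so the non-negative variables are $X=x+(t,t)$. The integer hull of $P$ is the segment from $(0,0)$ to $(1,D)$.

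*Upper bounds.* For integers $D\le N\le2D$, put $Q_N:=P\cap\{Nx_1-x_2\le N-D\}$. Then $Q_{2D}=P$ and $Q_D=P_I$. If $N>D$, the vertices of $Q_N$ are $(0,0)$, $(1,D)$ and $(1-D/N,0)$. At each of them, $(N-1)x_1-x_2<N-D$. Hence $\mathcal C(Q_N)\subseteq Q_{N-1}$, and both ranks are at most $D$.

For $t<D$, the last row of $P_t$ reads

$$X_1-\frac{X_2}{2D}\le t+\gamma,\qquad\gamma:=\frac{D-t}{2D}.$$

The function $B_\gamma$ turns it into $X_1-X_2/(D+t)\le t$, that is,

$$(D+t)x_1-x_2\le t.\tag{7}$$

One round thus leads into $Q_{D+t}$, and $t$ further rounds reach the integer hull.

*Lower bounds.* Put

$$y_i:=(0,-i),\qquad y_j':=(1,D-j),\qquad z_k:=\Big(\frac12,\frac{D-k}2\Big).$$

The midpoint of $y_i$ and $y_j'$ is $z_{i+j}$. Suppose that the current closure contains $z_k$, where $1\le k\le\min\{D,t+1\}$. It also contains $y_0$ and $y_0'$, and hence $z_{k-1}$. We show that $z_{k-1}$ survives the next round.

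Let $H$ be a half-plane containing the current closure, and let $i\in\{0,\dots,k-1\}$ be largest with $y_i\in H$. Then $y'_{k-1-i}\in H$. This is clear if $i=k-1$. Otherwise it follows from $y_{i+1}\notin H$ and $z_k\in H$. Both $y_i$ and $y'_{k-1-i}$ become non-negative after the translation. Their midpoint $z_{k-1}$ therefore satisfies every cut (1) obtained from $H$.

Starting from $k=\min\{D,t+1\}$, we see that $z_1\notin P_I$ survives $k-1$ rounds. This gives the MDFF rank. Taking $t\ge D-1$ and using Proposition 1 and the translation invariance of $\mathcal C$, we find that the Chvátal rank is $D$ and that $z_{D-1}\in\mathcal C(P)$. Finally, $z_{D-1}=(\frac12,\frac12)$ violates (7) if $t\le D-2$. □

Here $\Delta=2D$, so Theorem 1(b) is false with $T=\Delta/2-2$. Adding variables fixed at the value $t$ gives the same conclusion in every dimension $n\ge2$. For $t=D$, the MDFF rank is exponential in the encoding length, whereas a single cut suffices for $t=0$.

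## 5 USING MDFFS IN SEVERAL ROUNDS

Theorem 1 transfers lower bounds from CG cuts to arbitrary MDFFs. Let $\mathbf 1$ be the all-ones vector.

**Corollary 1.** *Let $P=\{x\ge0:Ax\le b\}$, where $b$ is rational and $A$ is integral with entries of absolute value at most $\alpha\ge1$. Let $k\ge1$ and $t\ge(100n)^{31}(n^k\alpha)^n$ be integers.*

*(a) For all $i\le k$, it holds that $\mathcal M^i(P+t\mathbf 1)=\mathcal C^i(P)+t\mathbf 1$.*

*(b) Any $k$ MDFF cuts added successively to $P+t\mathbf 1$ are implied by that system together with at most $(n+1)k$ successive CG cuts.*

*Proof.* We recall the standard description of the CG closure (Schrijver, 1986, Chapter 23). Once the right-hand sides are rounded down, it suffices to add the cuts obtained from at most $n$ rows with multipliers in $[0,1)$. One round therefore multiplies the bound on the entries by at most $n$.

After at most $k-1$ rounds, Hadamard's inequality bounds the minors by $(n^k\alpha)^n$. All the polyhedra involved lie in $[t,\infty)^n$, so (a) follows from Theorem 1(b) by induction.

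For (b), suppose that $Q$ is obtained by CG cuts, satisfies the first $i<k$ MDFF cuts, and has entries at most $n^i\alpha$. The next MDFF cut is valid for $\mathcal M(Q)=\mathcal C(Q)$. By Farkas' lemma and Carathéodory's theorem, it follows from at most $n+1$ rows of the above description of $\mathcal C(Q)$. Add these rows to $Q$ and continue. □

Polytopes in $[0,1]^n$ have Chvátal rank $O(n^2\log n)$ (Eisenbrand and Schulz, 2003). For them, a translation with $O(n^3\log^2n+n\log\alpha)$ bits per coordinate makes all MDFF closures equal to the CG closures. Some of these polytopes have Chvátal rank $\Omega(n^2)$ (Rothvoß and Sanità, 2017), so such translates of them have MDFF rank $\Omega(n^2)$.

In the plane, one small threshold works for all rounds. By Theorem 2, it is optimal up to a constant factor.

**Proposition 5.** *For $n=2$, Corollary 1(a) holds for every $i$ and every integer $t\ge2\alpha$.*

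*Proof.* Consider the cone spanned by two independent rows. Its Hilbert basis lies in the triangle formed by these rows and the origin, so its entries are bounded by $\alpha$. Consecutive elements of this Hilbert basis form bases of $\mathbb Z^2$.

Choose $v$ and $A_0$ as in the proof of Theorem 1. Then $a$ lies in the cone of two consecutive elements $h_1,h_2$. Apply Proposition 2 with $g_i=-h_i$ and with the dual basis $d_1,d_2$, whose entries are also bounded by $\alpha$. This proves Theorem 1 with $T=2\alpha$. The Hilbert bases also supply all the rows needed for the CG closure. Hence $\alpha$ does not grow, and the argument can be repeated. □

## 6 CONCLUSIONS

Whatever an MDFF cut gains over the CG closure is confined to points with a coordinate below $(100n)^{31}\Delta$. No new family of functions can change this, and the dependence on $\Delta$ is optimal. We did not optimize the exponent 31, and we do not know whether any dependence on $n$ is necessary.

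The limit concerns the formulation to which the functions are applied. Shifting the variables or adding slack variables can create small coordinates, where Theorem 1(b) does not apply. In Theorem 2, for example, undoing the translation reduces $D$ rounds to a single cut.
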